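\documentclass[leqno,12pt]{article}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithmic}
\usepackage{cite}
\usepackage[margin=1.3in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{defn}[equation]{Definition}
\newtheorem{exa}[equation]{Example}
\newtheorem{alg}[equation]{Algorithm}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill{$\Box$}\par\bigskip}
\newcommand{\R}{{\bf R}}
\newcommand{\Rn}{{\bf R}^n}
\newcommand{\bx}{\bar{x}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{A short convergence proof for the\\ bundle Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bundle Newton method of Lewis and Wylie minimizes a maximum of $k$ smooth functions through an oracle that hides the individual components, and it converges locally at a $k$-step quadratic rate. We give a short, self-contained proof. One inequality both estimates the Lagrange multipliers and keeps a reference point in each smooth piece. Reweighting the subproblem reduces the Newton estimate to strong convexity, with no primal-dual system, and the pigeonhole principle finishes the argument. The proof extends to smooth-nonsmooth sums and to weakly convex objectives. It also makes explicit a hypothesis missing from the original statement: as for Newton's method, continuous Hessians give a superlinear rate, while the quadratic rate needs slightly more, such as Lipschitz Hessians.
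\end{abstract}
\medskip

\noindent{\bf Key words:} nonsmooth optimization, bundle method, Newton method, max function, quadratic convergence
\medskip

\noindent{\bf AMS Subject Classification:} 90C25, 65K05, 49M15

\section{Introduction}
For a smooth, strongly convex objective, the local analysis of Newton's method takes a few lines \cite{nocedal-wright}. The quadratic model has a tiny gradient at the true minimizer, so by strong convexity its own minimizer must be very close by.

Fast methods for black-box nonsmooth optimization are scarcer, and harder to analyze. Luk\v{s}an and Vl\v{c}ek \cite{luksan-vlcek} built a bundle method from quadratic models, and the $\mathcal{VU}$-algorithm of Mifflin and Sagastiz\'abal \cite{mifflin-sagastizabal} has superlinearly convergent serious steps. Lewis and Wylie \cite{LW} (see also \cite{wylie}) proposed a method that stores exactly $k$ points and exchanges one of them per oracle call. Their main result \cite[Theorem 5.11]{LW} is local $k$-step quadratic convergence on a nondegenerate maximum of $k$ smooth, strongly convex functions.

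Later work has concentrated on other algorithms. Among first-order methods, survey descent \cite{han-lewis} converges linearly on similar max functions, the method of \cite{davis-jiang} converges nearly linearly on a class of functions with quadratic growth, and that of \cite{charisopoulos-davis} converges superlinearly on sharp problems. Gebken and Ulbrich \cite{GU1} obtain superlinear rates from higher-order cutting-plane models, and in \cite{GU2} they use such models, experimentally, to initialize the Lewis--Wylie method. The argument in \cite{LW} is the only proof of its convergence theorem that we have seen, and is our point of comparison.

Our aim is a proof close to the one for Newton's method. It occupies Sections \ref{tools} and \ref{main-section}, and needs only Taylor's theorem and linear algebra. The last two sections recover the nonconvex extensions \cite[Theorem 6.3 and Corollary 7.2]{LW}.

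The statement needs one correction. As printed, it claims a quadratic rate for components that are merely twice continuously differentiable, and that claim is false (Example \ref{counter}). Under exactly the printed hypotheses, we bound the error after $k$ steps by a Taylor remainder. The bound is always superlinear, and it is quadratic whenever the remainder has the size that the original proof takes for granted.

\section{The bundle Newton algorithm} \label{algorithm}
We recall the setting of \cite{LW}. The objective is a max function
\[
f(x) ~=~ \max_{i=1,\ldots,k} f_i(x) \qquad (x \in \Rn),
\]
whose components $f_i \colon \Rn \to \R$ are twice continuously differentiable. It coincides with $f_i$ on the open {\em activity region}
\[
\D_i ~=~ \{ x : f_i(x) > f_j(x) ~\mbox{for all}~ j \ne i \}.
\]
At each point $s$ in the union $\D$ of these disjoint regions, an oracle supplies the models
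\[
l_s(x) = f(s) + \nabla f(s)^T(x-s), \qquad
q_s(x) = l_s(x) + \tfrac{1}{2}(x-s)^T \nabla^2 f(s)(x-s).
\]
A {\em bundle} is a nonempty finite set $S \subset \D$ of {\em reference points}. Its {\em optimality measure} is
\[
\Theta(S) ~=~ \min_{\lambda \in \Delta_S} \Big| \sum_{s \in S} \lambda_s \nabla f(s) \Big|,
\]
where $\Delta_S$ is the unit simplex in $\R^S$ and $|\cdot|$ is the Euclidean norm. Any minimizing $\lambda$ is a {\em multiplier estimate}. The convergence theorem concerns \cite[Algorithm 2.2]{LW} with both tolerances zero. The test for near optimality then never succeeds, so we omit it.

\begin{alg}[$k$-bundle Newton method] \label{newton}
{\rm
\begin{algorithmic}
\STATE
\REQUIRE a bundle $S$ of $k$ points;
\LOOP
\STATE compute a multiplier estimate $\lambda$ for $S$;
\STATE form the {\em active subspace} $M = \{ x : l_s(x) = l_{s'}(x) ~\mbox{for all}~ s,s' \in S \}$;
\STATE find $\hat x$ minimizing $\sum_{s \in S} \lambda_s q_s$ over $M$, and stop if $\hat x \notin \D$;
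\STATE replace $S$ by a set $(S \setminus \{s\}) \cup \{\hat x\}$, for $s \in S$, with least measure $\Theta$;
\ENDLOOP
\end{algorithmic}
}
\end{alg}

A bundle is {\em full} if it consists of one point $x_i$ from each region $\D_i$. We then abbreviate $l_{x_i}$, $q_{x_i}$, $\lambda_{x_i}$ to $l_i$, $q_i$, $\lambda_i$.

\begin{defn} \label{strong}
{\rm
The {\em strong second-order conditions} hold at $\bx$ when
\begin{itemize}
\item
$f_1(\bx) = \cdots = f_k(\bx)$;
\item
the vectors $g_i = \nabla f_i(\bx)$ are affinely independent;
\item
$\sum_i \bl_i g_i = 0$ for some weights $\bl_i > 0$ with sum one;
\item
$d^T \big( \sum_i \bl_i \nabla^2 f_i(\bx) \big) d > 0$ for every $d \ne 0$ with $g_1^T d = \cdots = g_k^T d$.
\end{itemize}
}
\end{defn}

We measure a sequence of bundles $S_0,S_1,\ldots$ by the {\em radii} $\gamma_t = \max_{s \in S_t} |s-\bx|$. When $\gamma_t \to 0$, the convergence is {\em $k$-step quadratic} if $\gamma_{t+k} = O(\gamma_t^2)$, and {\em $k$-step superlinear} if $\gamma_{t+k} = o(\gamma_t)$.

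\subsubsection*{The role of smoothness}
Let $B_\gamma$ be the closed ball of radius $\gamma \ge 0$ around $\bx$. The rate of convergence is governed by the remainder
\begin{equation} \label{remainder}
e(\gamma) ~=~ \gamma^2 + \max_i \, \max_{x \in B_\gamma}
\big| \nabla f_i(x) + \nabla^2 f_i(x)(\bx - x) - \nabla f_i(\bx) \big|.
\end{equation}
The vector inside the norm equals
\[
\int_0^1 \Big( \nabla^2 f_i\big(\bx + \tau(x-\bx)\big) - \nabla^2 f_i(x) \Big)(x-\bx) \, d\tau .
\]
Hence $e(\gamma) = o(\gamma)$ always, and $e(\gamma) = O(\gamma^2)$ if the Hessians are Lipschitz near $\bx$. The proof of \cite[Theorem 4.1]{LW} treats this remainder as $O(\gamma^2)$ without comment. Some such assumption is unavoidable.

\begin{exa}[Continuous Hessians do not suffice] \label{counter}
{\rm
Take $k=n=1$, so that $\D = \R$ and Algorithm \ref{newton} is Newton's method. The function
$f(x) = \frac12 x^2 + \frac25 |x|^{5/2}$ has the continuous, positive second derivative $1 + \frac32 |x|^{1/2}$, and the strong second-order conditions hold at zero. From any point $x>0$ the method moves to $x^{3/2}/(2+3\sqrt{x})$. The order of convergence is therefore exactly $3/2$.
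}
\end{exa}

\section{Motivating the proof}
Like Lewis and Wylie, we show that bundles stay full, that each new point is very close to $\bx$, and that no distant point survives for long. Each step can be done more directly.

In \cite{LW}, the multiplier estimate comes from perturbing a linear optimality system (Proposition 5.6), and fullness from a separate argument with subsequences (Proposition 5.7 and Corollary 5.8). We observe that these are the same fact. If a convex combination of nearby gradients is small, then the total weight it gives to the region $\D_i$ is close to $\bl_i$. In particular that weight is positive, so the region is occupied.

To locate the new point, \cite{LW} passes to an equality-constrained program in $n+1$ variables and applies a variant of Robinson's analysis \cite{robinson} of sequential quadratic programming (Theorem 4.1). That involves inverting a perturbed primal-dual system, and a second subsequence argument to show that the stationary point is a minimizer. We note instead that the functions $l_i$ agree on $M$, so their weights in the subproblem can be changed from $\lambda$ to the unknown exact multipliers $\bl$. The reweighted model has a tiny gradient at $\bx$, and the classical Newton argument applies.

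Finally, \cite{LW} compares each discarded point with the current bundle radius and invokes an auxiliary result on sequences of vectors (Lemma 5.10). We need only look at a single iteration: one that updates some region for the second time.

Several ingredients are borrowed. Adding multiples of the constraints to a subproblem objective, and splitting a step into normal and tangential parts, are standard devices \cite{boggs-tolle,nocedal-wright}. The cancellation in (\ref{cancel}) appears in primal-dual form in the proof of \cite[Theorem 4.1]{LW}. The convexity inequality (\ref{farthest}) is due to Lewis and Wylie, and our pigeonhole step is a direct form of the count behind their Lemma 5.10. Everything we use is proved below.

\section{Two elementary tools} \label{tools}
In this section and the next, the strong second-order conditions hold at $\bx$, and each Hessian $\nabla^2 f_i(\bx)$ is positive definite. After a translation, $\bx = 0$ and $f(0)=0$. Choose constants $0 < \rho \le L$ such that, on some ball around zero, the eigenvalues of every $\nabla^2 f_i$ lie in $[\rho,L]$. Within that ball the gradients $\nabla f_i$ are $L$-Lipschitz, and for any full bundle Taylor's theorem gives
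\begin{equation} \label{taylor}
\frac{\rho}{2}|x-x_i|^2 ~\le~ f_i(x) - l_i(x) ~\le~ \frac{L}{2}|x-x_i|^2 .
\end{equation}
``Small $\gamma$'' means every $\gamma \ge 0$ below some positive threshold. Thresholds, and the constants in $O(\cdot)$, depend only on the component functions and never on the bundle.

The first tool makes no use of convexity.

\begin{lem}[Recognizing full bundles] \label{full}
For small $\gamma$, a bundle $S \subset B_\gamma$ with at most $k$ points is full if and only if $\Theta(S) \le L\gamma$. In that case, every multiplier estimate satisfies $\lambda = \bl + O(\gamma)$.
\end{lem}

\pf
Given $\lambda \in \Delta_S$, let $w_i = \sum_{s \in S \cap \D_i} \lambda_s$. Since $|\nabla f(s) - g_i| \le L\gamma$ for $s \in S \cap \D_i$, and $\sum_i \bl_i g_i = 0$, we have
\[
\Big| \sum_{s \in S} \lambda_s \nabla f(s) - \sum_i (w_i - \bl_i) g_i \Big| ~\le~ L\gamma .
\]
If $S$ is full, we can arrange $w = \bl$, so $\Theta(S) \le L\gamma$.

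Conversely, if $\Theta(S) \le L\gamma$ and $\lambda$ is a multiplier estimate, then $|\sum_i (w_i - \bl_i) g_i| \le 2L\gamma$. By affine independence, the fixed linear map $v \mapsto \sum_i v_i g_i$ is injective on the subspace $\{ v : \sum_i v_i = 0 \}$, so $w - \bl = O(\gamma)$. For small $\gamma$, every $w_i$ is therefore positive. Thus $S$ meets all $k$ regions, so it is full, and $\lambda = w$.
\finpf

\begin{lem}[The Newton step] \label{step}
There is a constant $K$ such that, for small $\gamma$ and any full bundle in $B_\gamma$, the subproblem in Algorithm \ref{newton} has a unique solution $\hat x$, and $|\hat x| \le K e(\gamma)$.
\end{lem}

\pf
Write $M = \{x : Gx = b\}$, where for $i<k$ the $i$th row of $G$ is $(\nabla f_i(x_i) - \nabla f_k(x_k))^T$ and $b_i = l_k(0) - l_i(0)$. By (\ref{taylor}), $b = O(\gamma^2)$. The matrix $G$ is within $O(\gamma)$ of the matrix $\bar G$ with linearly independent rows $(g_i - g_k)^T$. Hence $M$ contains the point
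\[
p ~=~ G^T(GG^T)^{-1} b ~=~ O(\gamma^2).
\]
(If $k=1$ there are no constraints, and we take $p=0$.)

On $M$ the functions $l_i$ coincide, so there the subproblem objective equals
\[
Q ~=~ \sum_i \lambda_i q_i + \sum_i (\bl_i - \lambda_i) l_i .
\]
Subtracting $\sum_i \bl_i g_i = 0$ from the gradient of $Q$ at zero gives
\begin{equation} \label{cancel}
\nabla Q(0) ~=~ \sum_i \lambda_i \big( \nabla q_i(0) - g_i \big)
+ \sum_i (\bl_i - \lambda_i) \big( \nabla f_i(x_i) - g_i \big).
\end{equation}
The first sum has norm at most $e(\gamma)$, by definition, and the second is $O(\gamma) \cdot O(\gamma)$, by Lemma \ref{full}. The Hessian $H = \sum_i \lambda_i \nabla^2 q_i$ of $Q$ has norm at most $L$, so $\nabla Q(p) = \nabla Q(0) + Hp = O(e(\gamma))$.

The eigenvalues of $H$ are at least $\rho$, and in particular
\begin{equation} \label{coercive}
d^T H d ~\ge~ \rho |d|^2 \qquad \mbox{whenever}~ Gd = 0.
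\end{equation}
Thus $Q$ has a unique minimizer $\hat x = p + d$ on $M$. It satisfies
$0 = d^T \nabla Q(\hat x) = d^T \nabla Q(p) + d^T H d$, so $|d| \le |\nabla Q(p)|/\rho$, and hence $\hat x = O(e(\gamma))$.
\finpf

\section{The strongly convex case} \label{main-section}
The main theorem now follows by counting.

\begin{thm}[Convergence for strongly convex max functions] \label{main}
\mbox{}\\
Let $f = \max_i f_i$ have $k$ twice continuously differentiable components. Assume that the strong second-order conditions hold at $\bx$ and that every $\nabla^2 f_i(\bx)$ is positive definite. Then there are constants $C,\bar\gamma > 0$ with the following property. From any full bundle in $B_{\bar\gamma}$, Algorithm \ref{newton} either stops at a point outside $\D$, or generates full bundles whose radii $\gamma_t$ are nonincreasing, tend to zero, and satisfy
\[
\gamma_{t+k} ~\le~ C e(\gamma_t) \qquad (t=0,1,2,\ldots).
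\]
The convergence is thus always $k$-step superlinear. It is $k$-step quadratic when $e(\gamma) = O(\gamma^2)$, and in particular when the Hessians are Lipschitz near $\bx$.
\end{thm}

\pf
Set $\kappa = \sqrt{L/\rho}$ and $C = (1+2\kappa)K$. Choose $\bar\gamma>0$ so that, for all $\gamma \le \bar\gamma$, inequality (\ref{taylor}) and both lemmas hold on $B_\gamma$, and $Ce(\gamma) \le \gamma/2$. Fix such a $\gamma$, and start from a full bundle in $B_\gamma$.

By Lemma \ref{step}, $\hat x \in B_\gamma$. Unless the method stops, $\hat x \in \D_i$ for some $i$. Exchanging $x_i$ for $\hat x$ gives a full bundle, which has measure at most $L\gamma$ by Lemma \ref{full}. The exchange that the algorithm selects does at least as well, so by the same lemma it too gives a full bundle. It must therefore discard $x_i$, and we say that it {\em updates} the index $i$. By induction, all later bundles are full and lie in $B_\gamma$, and every new point has norm at most $Ke(\gamma)$.

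Whenever $i$ is updated, we have $f_j(\hat x) \le f_i(\hat x)$ and $l_j(\hat x) = l_i(\hat x)$ for every $j$. Hence, by (\ref{taylor}),
\begin{equation} \label{farthest}
\frac{\rho}{2}|\hat x - x_j|^2 ~\le~ f_j(\hat x) - l_j(\hat x)
~\le~ f_i(\hat x) - l_i(\hat x) ~\le~ \frac{L}{2}|\hat x - x_i|^2 .
\end{equation}

Now consider the reference point $x_j$ after $k$ iterations. If $j$ was updated, then $|x_j| \le Ke(\gamma)$. If not, then some other index $i$ was updated twice. At its second update, $x_j$ was in the bundle, while $\hat x$ and the discarded point $x_i$ were both new. So (\ref{farthest}) gives
\[
|x_j| ~\le~ |\hat x| + \kappa |\hat x - x_i| ~\le~ (1+2\kappa) K e(\gamma).
\]
In either case $|x_j| \le Ce(\gamma)$. Applying this argument to each bundle $S_t$, with $\gamma = \gamma_t$, shows $\gamma_{t+1} \le \gamma_t$ and $\gamma_{t+k} \le Ce(\gamma_t) \le \gamma_t/2$.
\finpf

\section{Adding a smooth term} \label{sums}
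Consider next an objective $F = f + r$, where $r$ is twice continuously differentiable but possibly nonconvex. This is a max function with components $F_i = f_i + r$, and it has the same activity regions as $f$. The corresponding method \cite[Algorithm 6.2]{LW} is Algorithm \ref{newton} with $q_s$, $\Theta$ and $\lambda$ computed from $F$, but with $l_s$ still computed from $f$.

\begin{thm}[Convergence for smooth-nonsmooth sums] \label{sum-thm}
\mbox{}\\
Assume that the components $F_i$ satisfy the strong second-order conditions at $\bx$, and that every $\nabla^2 f_i(\bx)$ is positive definite. Then the conclusions of Theorem \ref{main} hold for this method, with the remainder $e$ and the Lipschitz condition referring to the components $F_i$.
\end{thm}

\pf
Normalize $\bx = 0$ and $f(0)=0$, and move the linear function $\nabla r(0)^T x$ from $r$ into every $f_i$. This changes neither the functions $F_i$ nor the differences $l_s - l_{s'}$, so the iterates are unaffected, and now $\nabla F_i(0) = \nabla f_i(0) = g_i$. Choose $\rho$ and $L$ for the functions $f_i$ as before, increasing $L$ so that it also bounds the norms of the Hessians $\nabla^2 F_i$ near zero.

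Lemma \ref{full} applies to $F$, since its proof does not use convexity. In the proof of Lemma \ref{step} we now have $H = \sum_i \lambda_i \nabla^2 F_i(x_i)$, and only (\ref{coercive}) needs a new justification. Let $\bar H = \sum_i \bl_i \nabla^2 F_i(0)$. By the last condition in Definition \ref{strong}, the continuous function $\max\{ d^T \bar H d, |\bar G d| \}$ is positive on the unit sphere, so it has a minimum $2\rho' > 0$ there. As $\gamma \to 0$, we have $(H,G) \to (\bar H,\bar G)$ uniformly over full bundles in $B_\gamma$, by Lemma \ref{full} and continuity. For small $\gamma$, therefore, $\max\{ d^T H d, |Gd| \} \ge \rho'$ on the unit sphere. This gives (\ref{coercive}) with $\rho'$ in place of $\rho$, and Lemma \ref{step} follows.

The proof of Theorem \ref{main} uses only the two lemmas and inequality (\ref{taylor}), which does not involve $r$. It therefore applies unchanged.
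\finpf

\section{Handling weakly convex functions}
Finally, let $F = \max_i F_i$ have $k$ twice continuously differentiable components, with no convexity assumed. Given a parameter $\eta$, \cite[Algorithm 7.1]{LW} runs the method of Section \ref{sums} with
\[
f = F + \frac{\eta}{2}|\cdot|^2 \qquad \mbox{and} \qquad r = -\frac{\eta}{2}|\cdot|^2 .
\]
It has two further tests. It stops if the subproblem is unbounded, or if the $k$th largest singular value of the matrix with columns $\binom{\nabla F(s)}{1}$, for $s \in S$, falls below a tolerance $\sigma$. Let $\bar\sigma$ be the corresponding singular value for the columns $\binom{\nabla F_i(\bx)}{1}$. It is positive when the gradients $\nabla F_i(\bx)$ are affinely independent.

\begin{cor}[Convergence for weakly convex max functions]
\mbox{}\\
Assume that the components $F_i$ satisfy the strong second-order conditions at $\bx$. If $0 < \sigma < \bar\sigma$, and $\eta$ is large enough that every $\nabla^2 F_i(\bx) + \eta I$ is positive definite, then the conclusions of Theorem \ref{sum-thm} hold for this method.
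\end{cor}

\pf
Theorem \ref{sum-thm} applies with $f_i = F_i + \frac{\eta}{2}|\cdot|^2$, and its proof shows that every subproblem has a solution. Singular values are continuous, so after reducing $\bar\gamma$, every full bundle in $B_{\bar\gamma}$ also passes the singular value test. Neither extra test ever stops the method.
\finpf

\end{document}
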